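# How Many Resets Does Regression Need? A Sharp Branching Threshold for Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Rohatgi and Foster showed that resets make reinforcement learning (RL) in Block MDPs computationally easier: with resets, a one-context regression oracle suffices. Their algorithm returns to a single state about as many times as the oracle needs samples. How many returns are really necessary?

We find an exact threshold. Suppose that the learner may draw at most $r$ successors from each state it visits, that there are $A$ actions, and that the oracle's sample complexity scales as $\epsilon^{-C}$. First, if $r>A^C$, then reward-directed RL and approximate exploration reduce to one-context regression in polynomial time, for every concept class. Second, if $r\le A^C$, then every black-box algorithm needs exponential time, unconditionally. Thus, with two actions and a statistically optimal oracle, *two resets per state suffice and one does not*. Third, we determine the exponent of the best coverage attainable above the threshold, and show that near-optimal coverage does require almost as many resets per state as the oracle needs samples.

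## 1 Introduction

Much of the theory of RL with rich observations reduces decision making to supervised learning. Which supervised problem is needed depends on how the learner may interact with its environment. Rohatgi and Foster [RF25] made this precise for Block MDPs. With episodic access, reward-free exploration is equivalent (under a regularity condition) to regression on *pairs* of observations. If the learner can reset to previously visited states, regression on *single* observations is enough. Together with the lower bounds of Golowich, Moitra and Rohatgi [GMR24a], this gives a computational benefit of resets.

These two access models are far apart. An episodic learner sees one successor of each state it visits. The reset algorithm of [RF25] builds entire training sets from the successors of a few stored states, so the number of returns to each state grows with the complexity of the concept class, the horizon and the accuracy. Simulation-based planning typically lies in between, using trees of limited width [KMN99, KMN02]. This suggests the following question:

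> *How many times must a learner return to each state to obtain the computational benefit of resets?*

One might expect the answer to be the sample complexity of regression. We show that it is instead a constant, determined by the number of actions and the oracle's *rate of convergence*.

### 1.1 Background: Regression Oracles and Branching Access

In a Block MDP [DKJ+19], an unknown decoder $\phi^\star$ from a concept class $\Phi$ maps observations to a small set of latent states, which govern the dynamics. *One-context regression* is the problem of estimating $\mathbb E[y\mid x]$ from i.i.d. samples when this quantity depends only on $\phi^\star(x)$.

As in [RF25], we assume an oracle that achieves squared error $\epsilon$ with probability $1-\delta$ from $N^\circ/(\epsilon\delta)^C$ samples. The parameter $N^\circ$ reflects the complexity of $\Phi$ and may be very large. The exponent $C=1$ is statistically optimal and is attained by least squares. Computationally efficient methods often have larger exponents.

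We say that a learner has *$r$-branching access* if it may draw at most $r$ successors from each visited state, that is, reset to it at most $r-1$ times. Episodic access corresponds to $r=1$, and reset access to $r=\infty$.

### 1.2 Contributions

**A few resets suffice above the threshold (Section 3).** For $r>A^C$, we give an oracle-efficient algorithm that finds an approximate policy cover and a near-optimal policy. The required branching does not depend on $N^\circ$, the horizon, the number of latent states or the accuracy. The degree of the polynomial running time depends only on $C$ and on
$$\kappa:=\frac{\log A}{\log(r/A^C)}.$$

**A barrier at and below the threshold (Section 4).** For $r\le A^C$, we construct a concept class and an oracle relative to which RL takes exponentially many queries. The oracle meets the full distribution-free definition of [RF25] and may be called on arbitrary datasets. In particular, trying *every* action once from every visited state is not enough.

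**The price of few resets (Section 4).** For fixed $r>A^C$, the best coverage factor attainable in polynomial time is $(N^\circ)^{-\kappa\pm o(1)}$. Near-optimal coverage, which is the goal in [RF25], requires $r\ge N^\circ/\mathrm{polylog}(N^\circ)$. Rohatgi and Foster ask whether that goal is computationally harder than reward-directed RL. Under branching access, and for black-box algorithms, it is.

Appendix A discusses related work and the origins of the techniques we use.

## 2 Preliminaries

### 2.1 Block MDPs and Branching Access

Let $\Phi$ be a set of maps $\mathcal X\to\mathcal S$. A *$\Phi$-decodable Block MDP* has a horizon $H$, an action set $\mathcal A$, and Markovian latent dynamics on $\mathcal S$. At step $h$ it emits an observation $x_h\sim\mathbb O_h(\cdot\mid s_h)$ using fresh randomness. Some unknown $\phi^\star\in\Phi$ satisfies $\phi^\star(x_h)=s_h$ almost surely.

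We write $S=|\mathcal S|$ and $A=|\mathcal A|\ge2$. A policy $\pi$ consists of maps $\pi_h:\mathcal X\to\Delta(\mathcal A)$, and $d^\pi_h$ is the law of $s_h$ under $\pi$.

**Access model.** A learner with *$r$-branching access* grows a forest. Each node has a hidden latent state and a visible observation. The learner may request a new root, drawn from the initial distribution. It may also *expand* a node with an action of its choice, which creates a child by an independent transition and reveals any reward. At step $H$, an expansion reveals only the reward. Each node may be expanded at most $r$ times.

**Rewards.** A *reward* is a sequence of observed random variables $u_1,\dots,u_H\ge0$ with sum at most $1$, such that $\mathbb E[u_h\mid x_1,a_1,\dots,x_h,a_h]$ is a function of $(h,s_h,a_h)$. We write $\mathrm{Val}(\pi)=\mathbb E^\pi[\sum_hu_h]$. For $h\ge2$ and any $R:\mathcal X\to[0,1]$, paying $R(x_h)$ at step $h-1$ is a reward in this sense.

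### 2.2 Computational Problems

*Reward-directed RL* asks for an $\epsilon$-optimal policy. Reward-free RL asks for a policy cover.

**Definition 2.1 (Policy cover).** A set of policies $\Psi$ is an *$(\alpha,\epsilon)$-policy cover* if, for all $h$ and $s$,
$$\max_{\pi\in\Psi}d_h^\pi(s)\ge\alpha\Big(\max_\pi d^\pi_h(s)-\epsilon\Big).$$

**Definition 2.2 (One-context regression [RF25]).** Let $N^\circ,C\ge1$ be real numbers. An oracle $\mathtt{Reg}$ is *$(N^\circ,C)$-efficient* for $\Phi$ if the following holds for all $\epsilon,\delta\in(0,1/2)$, $\phi\in\Phi$, $f:\mathcal S\to[0,1]$ and $\mathcal D\in\Delta(\mathcal X)$. Given $\epsilon$, $\delta$ and at least $N^\circ/(\epsilon\delta)^C$ i.i.d. samples $(x,y)\in\mathcal X\times\{0,1\}$ with $x\sim\mathcal D$ and $\mathbb E[y\mid x]=f(\phi(x))$, it returns $R:\mathcal X\to[0,1]$ that, with probability at least $1-\delta$, satisfies
$$\mathbb E_{x\sim\mathcal D}\big(R(x)-f(\phi(x))\big)^2\le\epsilon.$$

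On other inputs the oracle may return any $[0,1]$-valued predictor. A call costs the length of its input, and evaluating a returned predictor costs one step.

## 3 Sufficiency: A Few Resets Above the Threshold

**Theorem 3.1.** *Let $\mathtt{Reg}$ be $(N^\circ,C)$-efficient for an arbitrary class $\Phi$, let $r>A^C$ be an integer, and let $\epsilon,\delta\in(0,1/2)$. There is an algorithm that, given $\mathtt{Reg}$ and $r$-branching access to a $\Phi$-decodable Block MDP, outputs the following with probability at least $1-\delta$:*

1. *an $(\alpha,\epsilon)$-policy cover of size at most $SH+1$, where*
$$\alpha\ge(N^\circ)^{-\kappa}\Big(\frac{\epsilon}{SAH}\Big)^{O(1+C\kappa)};$$
2. *an $\epsilon$-optimal policy, if the MDP has rewards.*

*Its running time is at most*
$$r\,(N^\circ)^{1+(C+2)\kappa}\Big(\frac{SAH}{\epsilon\delta}\Big)^{O(C(1+C\kappa))}.$$

The running time is polynomial for any fixed $A$, $C$ and $r>A^C$. Taking $r=\lceil A^{2C}\rceil$ gives $\kappa\le1$, so that the time is polynomial in $A$ as well.

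The algorithm is given below, with parameters specified in (B.1). *Rolling in with $\Gamma$* means starting a fresh episode and following a uniformly random policy from $\Gamma$. We write $\mathbb E^\Gamma$ for the corresponding expectation.

> **Algorithm 1: $\mathtt{BranchExplore}$**
> 1. Let $\Gamma$ contain only the uniformly random policy.
> 2. Repeat for at most $SH+1$ rounds:
>    - Run $\mathtt{Trial}(\Gamma,h)$ independently $m$ times for each $h\in\{L+1,\dots,H\}$.
>    - If some trial accepts, add the policy from one accepting trial to $\Gamma$. Otherwise stop.
> 3. Return $\Gamma$.

> **Algorithm 2: $\mathtt{Trial}(\Gamma,h)$**
> 1. Roll in with $\Gamma$ to step $h-L$. Below the node reached, grow a complete $r$-ary tree of depth $L$, with an independent uniform action on each edge. Shuffle its leaves.
> 2. Build $N$ samples $(x,y)$ as follows. Draw $y\sim\mathrm{Ber}(\eta)$. If $y=1$, let $x$ be the observation at the next unused leaf. If $y=0$, let $x$ be the step-$h$ observation of a fresh roll-in with $\Gamma$.
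> 3. Run $\mathtt{Reg}$ on these samples, with accuracy $\epsilon_0$ and failure probability $1/8$, to obtain $R$.
> 4. Run $\mathtt{PSDP}$ (Lemma D.1) on the reward $R(x_h)$, with accuracy $p/12$ and failure probability $1/8$, to obtain $\hat\pi$.
> 5. Estimate $\mathbb E^\Gamma[R(x_h)]$ and $\mathbb E^{\hat\pi}[R(x_h)]$ to within $\eta$ from fresh episodes. Accept $\hat\pi$ if the first estimate is at most $4\eta$ and the second is at least $p/8$.

**Proof overview.** The algorithm substitutes depth for width. Suppose that some state is reachable but almost never visited by $\Gamma$. Take the first such state on a trajectory, and go back $L$ steps to a state that $\Gamma$ does visit. Random actions from there reach the missing state with probability about $A^{-L}$. To detect a state with this share of the data, the oracle needs about $N^\circ A^{CL}$ samples. The tree supplies $r^L$ leaves, which is enough at logarithmic depth when $r>A^C$.

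To reach this exact threshold, we cannot lose any further power of $A^L$ in the regression step. There are two obstacles.

- The leaves are strongly dependent, and their latent frequencies do not concentrate. We condition on these frequencies. The leaves then behave like draws from an urn with $S$ colors, so a $1/O(S)$ fraction of them is nearly i.i.d.
- A union bound over trials would force a small failure probability, and hence larger datasets. We instead let the oracle fail with constant probability. Step 5 certifies progress without reference to how $R$ was obtained.

The loss of $A^{-L}$ does not compound over the horizon, because every accepted policy visits some new state with probability $\mathrm{poly}(\epsilon/SH)$, independent of $L$. See Appendix B for the proof.

## 4 Necessity: A Barrier At and Below the Threshold

Our lower bound concerns *black-box learners*. The concept class is indexed by keys, $\Phi=\{\phi_k:k\in\{0,1\}^n\}$. In addition to using its branching access, the learner may call $\mathtt{Reg}$ on any nonempty dataset, and may *inspect* any key $k$ to obtain a full description of $\phi_k$. Its other computation is unrestricted.

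The learner has *budget $T$* if its root requests, expansions, inspections and samples passed to $\mathtt{Reg}$ number at most $T$ in total. It outputs at most $T$ policies, each of which may inspect $T$ keys per step. Algorithm 1 and the RL algorithms of [RF25] use $\Phi$ only through their oracles, and never inspect a key themselves.

**Theorem 4.1.** *Let $n$ exceed an absolute constant. Let $2\le A,H\le n$, $r\ge1$, $C\ge1$ and $1\le T\le2^{n/20}$, and define*
$$\Lambda:=\max_{0\le\ell<H}\frac{\min(T,r^\ell)}{A^{C\ell}}.$$
*There is a random triple $(\Phi,\mathtt{Reg},M)$, where $M$ is a $\Phi$-decodable Block MDP with $S\le H(A+1)$ and with $A$ designated* alive *states at step $H$, such that:*

1. *$\mathtt{Reg}$ is always $(\Lambda n^{14C},C)$-efficient for $\Phi$.*
2. *Some policy is alive at step $H$ with probability $1$. Every policy visits the $A$ alive states with equal probabilities.*
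3. *For every learner with $r$-branching access and budget $T$, with probability at least $0.99$, each output policy is alive at step $H$ with probability at most $A^{1-H}+2^{1-n/20}$.*

*If the learner also observes the reward $u_H=\mathbf 1[s_H\text{ is alive}]$, then item 3 holds with probability at least $0.99-TA^{1-H}$.*

**Corollary 4.2 (The threshold is sharp).** *Fix $A$, $C$ and $r\le A^C$. There are instances with $H,S,\log|\Phi|,N^\circ\le\mathrm{poly}(n)$ on which no learner with budget $2^{n/20}$ finds a $1/2$-optimal policy, or a $(2^{-n/40},1/(2A))$-policy cover, with probability $0.1$.*

*Proof.* Take $H=n$ and note that $\Lambda=1$. ∎

**Corollary 4.3 (The price of few resets).** *Fix $A$ and $C$, and let $N^\circ\to\infty$. Each statement below holds on instances with an $(N^\circ,C)$-efficient oracle and $H,S,\log|\Phi|\le\mathrm{polylog}(N^\circ)$, for learners that succeed with probability at least $0.1$.*

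1. *For fixed $r>A^C$, finding an $(\alpha,1/(2A))$-policy cover with budget $\mathrm{poly}(N^\circ)$ requires $\alpha\le(N^\circ)^{-\kappa+o(1)}$.*
2. *For fixed $r>A^C$, finding a $1/2$-optimal policy requires budget $(N^\circ)^{1+C\kappa-o(1)}$.*
3. *For $A=H=2$, finding a $(1,1/8)$-policy cover with budget $\mathrm{poly}(N^\circ)$ requires $r\ge N^\circ/\mathrm{polylog}(N^\circ)$.*

*Proof.* Let $n=\lceil\log^2N^\circ\rceil$, so that $2^{n/20}$ is superpolynomial in $N^\circ$. Let $N'=N^\circ/n^{14C}$. It suffices to apply Theorem 4.1 with $\Lambda\le N'$.

For item 1, take the largest $H$ with $(r/A^C)^{H-1}\le N'$. Then $A^{1-H}=(N^\circ)^{-\kappa+o(1)}$.

For item 2, take $H=n$ and $T=\lfloor(N')^{1+C\kappa}\rfloor$. Then $\Lambda\le T^{1-C\log A/\log r}=T^{1/(1+C\kappa)}\le N'$.

For item 3, we have $\Lambda\le r$. If $r\le N'$, the output policies visit each alive state with probability at most $1/4+o(1)$, while the optimum is $1/2$. ∎

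Item 1 matches the coverage exponent in Theorem 3.1. Item 2 matches the exponent of $N^\circ$ in its running time up to a factor of three.

**Proof overview.** The MDP is a combination lock in which the correct action is a fresh random latent symbol at every step. A learner that cannot decode observations keeps each child alive with probability $1/A$. One node therefore affects the expected number of alive nodes $\ell$ steps later by at most $(r/A)^\ell$. When $r\le A^C$, its effect on any set of $N$ nodes is at most $N^{1-1/C}$. Up to polynomial factors in $n$, this is also the total squared error that the oracle may make on $N$ samples. The oracle can thus ignore every correlation with $\phi^\star$ that the learner is able to create.

The main work is to build an oracle that ignores these correlations and is still correct on *every* distribution, including those that place high mass on points the learner has already seen. Our oracle first fits a predictor that does not use $\Phi$ at all. It considers a decoder only if that decoder explains the clipped residuals of this predictor. See Appendix C for the proof.

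## 5 Discussion and Future Work

**Rates of convergence matter qualitatively.** Regression oracles with polynomially related sample complexities are interchangeable in the reductions of [RF25]. Under branching access they are not. With two actions and $r=3$, every oracle with $C=1$ yields polynomial-time RL, while an oracle with $C=2$ can leave RL exponentially hard.

**Budgets per action.** Trying each action once per node is a special case of $r=A$, so Corollary 4.2 applies. The proof of Theorem 3.1 is unchanged if each node in the tree tries every action exactly twice, since a random leaf still follows a uniform action sequence. Hence, for $C=1$, two tries per action suffice and one does not.

**Explicit classes and exact running time?** Theorem 4.1 rules out reductions that work for all concept classes and all valid oracles. It does not prove hardness for an explicit class. We also leave open the exact exponent of $N^\circ$ in the running time, which lies between $1+C\kappa$ and $1+(C+2)\kappa$.

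## Appendix A: Additional Related Work

**RL with resets.** The closest algorithm is $\mathtt{PCR}$ [RF25], from which we take the idea of labeling an observation by the reset state that produced it. $\mathtt{PCR}$ uses trees of depth one and width at least of order $N^\circ$. The algorithms of [MFR24] cover more general MDPs, but use other oracles and resample each state polynomially many times. Li et al. [LCC+21] bound the total number of revisits under linear realizability, and Li [Li26] studies resets to an exploratory distribution. Both address statistical questions. We know of no earlier reduction from RL in general Block MDPs to one-context regression whose branching is independent of the concept class.

**Exploration techniques.** $\mathtt{PSDP}$ is due to [BKSN03], and we use its regression form [MFR23, RF25]. Escaping from a set of known states goes back to [KS02]. Growing a policy cover in this way appears in [AHKS20, GMR24b, RF25], and classifiers serve as novelty rewards in [FCL17]. Lemma D.2 is a weak form of a theorem of [DF80].

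**Lower bounds.** The closest lower bound is the oracle separation of [GMR24a], which also hides the decoder and argues that no informative regression query can be formed. It concerns episodic access and regression on data generated by the MDP, and it uses an explicit class under a cryptographic assumption. With branching, the learner *can* form labels that are correlated with the latent state, and the issue becomes their strength.

Combination locks with rich observations appear in [DKJ+19, MHKL20]. Our oracle combines Huber's location estimator [Hub64] with hard thresholding [DJ94]. For $C=1$, our threshold is the survival threshold of a branching process. For $C=2$, it has the form of the Kesten–Stigum bound for broadcasting on trees (see [EKPS00]).

## Appendix B: Proof of Theorem 3.1

Set
$$
\begin{gathered}
J=SH+1,\qquad p=\frac{\epsilon}{SH},\qquad\theta=\frac p{12S},\qquad\eta=\frac{\theta^2}{6J},\qquad W=66SN^\circ\Big(\frac{256}{\eta^2}\Big)^C,\\
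L=\min\{\ell\ge1:(r/A^C)^\ell\ge W\},\qquad q=pA^{-L},\qquad\beta=\frac{\eta q}2,\\
\epsilon_0=\frac{\eta^2A^{-L}}{32},\qquad N=\Big\lceil N^\circ\Big(\frac8{\epsilon_0}\Big)^C\Big\rceil,\qquad m=\Big\lceil\frac{4\log(2J/\delta)}{\beta q}\Big\rceil.
\end{gathered}\tag{B.1}
$$
The depth $L$ is finite because $r>A^C$. These choices give $\eta\le p/24$ and
$$r^L\ge WA^{CL}\ge33SN.\tag{B.2}$$
Each estimate in Step 5 uses $O(\eta^{-2}\log(JHm/\delta))$ episodes, so that it fails with probability at most $\delta/(4JHm)$.

In every round, $|\Gamma|\le J$. Define
$$\mu_h=\frac1{|\Gamma|}\sum_{\pi\in\Gamma}d_h^\pi,\qquad K_h=\{s:\mu_h(s)\ge\beta\},\qquad I_h=\mathbf 1[s_1\in K_1,\dots,s_h\in K_h],$$
with $I_0=1$. Call $\Gamma$ *complete* if $\Pr^\pi[I_H=0]\le\epsilon$ for every policy $\pi$. For a trial at step $h$, write $\bar R(s)=\mathbb E_{x\sim\mathbb O_h(\cdot\mid s)}[R(x)]$.

### B.1 Analysis of $\mathtt{Trial}$

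**Lemma B.1 (Acceptance implies progress).** *Suppose that a trial at step $h$ accepts $\hat\pi$ and that both of its estimates are accurate. Then some state $s$ satisfies $d_h^{\hat\pi}(s)\ge\theta>\max_{\pi\in\Gamma}d_h^\pi(s)$.*

*Proof.* We have $\sum_s\mu_h(s)\bar R(s)\le5\eta$ and $\sum_sd_h^{\hat\pi}(s)\bar R(s)\ge p/8-\eta\ge p/12$. Choose $s$ with $d_h^{\hat\pi}(s)\bar R(s)\ge\theta$. Both factors are at most $1$, so both are at least $\theta$. Hence $\mu_h(s)\le5\eta/\theta$, and every $\pi\in\Gamma$ has $d^\pi_h(s)\le5J\eta/\theta<\theta$. ∎

Call a trial *successful* if $\mathbb E^\Gamma[R(x_h)]\le3\eta$ and $\mathbb E^{\hat\pi}[R(x_h)]\ge p/6$. A successful trial with accurate estimates accepts.

**Lemma B.2 (Missing states are detected).** *If $\Gamma$ is not complete, then for some $h\in\{L+1,\dots,H\}$, $\mathtt{Trial}(\Gamma,h)$ is successful with probability at least $\beta q/4$.*

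*Proof.* Some policy $\pi^\star$ has $\Pr^{\pi^\star}[I_H=0]>\epsilon$. Partition this event according to the first step and state outside the sets $K_j$. We obtain $h$ and $s'\notin K_h$ with
$$\Pr\nolimits^{\pi^\star}[I_{h-1}=1,\ s_h=s']\ge p.\tag{B.3}$$
Over $\ell$ steps, uniform actions give every event at least $A^{-\ell}$ times its probability under any policy. Since $\Gamma$ contains the uniform policy, $h\le L$ would imply $\mu_h(s')\ge q/J\ge\beta$, a contradiction. Thus $h>L$.

*The tree contains $s'$.* By (B.3), some $s\in K_{h-L}$ has $\Pr^{\pi^\star}[s_h=s'\mid s_{h-L}=s]\ge p$. The root of the tree has latent state $s$ with probability at least $\beta$. Let $\nu\in\Delta(\mathcal S)$ be the empirical distribution of the leaves' latent states. Given that the root has state $s$, we have $\mathbb E[\nu(s')]\ge q$. Since $\nu(s')\le1$, it follows that $\nu(s')\ge q/2$ with conditional probability at least $q/2$.

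So $\nu(s')\ge q/2$ with probability at least $\beta q/2$. From now on, condition on the leaves' latent states and assume that this event holds.

*The dataset is nearly realizable.* The actions in the tree do not depend on observations. The leaves' observations are therefore conditionally independent, with laws given by $\mathbb O_h$. By (B.2) and Lemma D.2, the dataset is within total variation distance $1/8$ of $N$ i.i.d. samples from the following model:

- draw $y\sim\mathrm{Ber}(\eta)$;
- draw a latent state from $\nu$ if $y=1$, and from $\mu_h$ if $y=0$;
- emit $x$ from that state using $\mathbb O_h$.

In this model $\mathbb E[y\mid x]=f(\phi^\star(x))$, where
$$f=\frac{\eta\nu}{\eta\nu+(1-\eta)\mu_h}\qquad(0/0:=0).$$
Hence, with probability at least $3/4$, the predictor $R$ has squared error at most $\epsilon_0$ in this model. Assume that it does.

*The predictor is a good reward.* We have $\sum_z\mu_h(z)f(z)\le\eta/(1-\eta)\le2\eta$. The roll-in distribution has weight at least $1/2$ in the model, so
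$$\mathbb E^\Gamma[R(x_h)]\le2\eta+\sqrt{2\epsilon_0}\le3\eta.$$
Next, $\eta\nu(s')\ge\beta>\mu_h(s')$. So $f(s')\ge1/2$, and $s'$ has mass at least $\beta$ in the model. Since $\epsilon_0/\beta=\eta/(16p)\le1/16$, we obtain
$$\bar R(s')\ge\frac12-\sqrt{\epsilon_0/\beta}\ge\frac14.$$
By (B.3), $\mathbb E^{\pi^\star}[I_{h-1}R(x_h)]\ge p/4$. Lemma D.1 now gives $\mathbb E^{\hat\pi}[R(x_h)]\ge p/4-p/12=p/6$ with probability at least $7/8$.

The trial is therefore successful with probability at least $\frac{\beta q}2\cdot\frac34\cdot\frac78\ge\frac{\beta q}4$. ∎

### B.2 Analysis of $\mathtt{BranchExplore}$

*Proof of Theorem 3.1.* All estimates are accurate with probability at least $1-\delta/2$. By Lemma B.2, a round that starts with an incomplete $\Gamma$ has no successful trial with probability at most $(1-\beta q/4)^m\le\delta/(2J)$. So with probability at least $1-\delta$, all estimates are accurate and every such round has an accepting trial. Assume this event.

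By Lemma B.1, each added policy enlarges the set $\{(h,s):\max_{\pi\in\Gamma}d_h^\pi(s)\ge\theta\}$. This can happen at most $SH$ times. The algorithm thus stops in a round with no accepting trial, and it returns a complete $\Gamma$ with $|\Gamma|\le J$.

If $s\notin K_h$, completeness gives $\max_\pi d_h^\pi(s)\le\epsilon$. If $s\in K_h$, some policy in $\Gamma$ visits $s$ with probability at least $\beta$. So $\Gamma$ is a $(\beta,\epsilon)$-policy cover.

For an external reward, completeness gives $\mathbb E^\pi[\sum_jI_ju_j]\ge\mathrm{Val}(\pi)-\epsilon$ for every $\pi$. One more call to $\mathtt{PSDP}$, with parameters $\epsilon$ and $\delta$, returns a $2\epsilon$-optimal policy. Halving $\epsilon$ and $\delta$ throughout gives the stated guarantees.

It remains to bound $\beta$ and the running time. Minimality of $L$ gives $A^L\le AW^\kappa$ and $r^L\le rW^{1+C\kappa}$. Since $W\le N^\circ(SAH/\epsilon)^{O(C)}$, the bound on $\alpha=\beta$ follows.

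Let $P=SAH/(\epsilon\delta)$. There are at most $JHm\le A^{2L}P^{O(1)}$ trials. Because $N^\circ A^{CL}\le r^L$, each trial takes time $r^LP^{O(C)}$, as does the final call to $\mathtt{PSDP}$. Multiplying these bounds completes the proof. ∎

## Appendix C: Proof of Theorem 4.1

We define the instance and the oracle (Section C.1) and prove that the oracle is correct (Section C.2). We then bound the correlations that branching can create (Section C.3) and conclude with a coupling (Section C.4).

### C.1 The Construction

**Concept class.** Let $\mathcal Z=[A]^H\times\{0,1\}^n$ and $\mathcal X=[H]\times\mathcal Z$. For $(b,w)\in\mathcal Z$, define
$$\mathrm{st}_h(b,w)=\begin{cases}b_h&\text{if }b_1=\dots=b_{h-1}=1,\\0&\text{otherwise.}\end{cases}$$
For $k\in\{0,1\}^n$ and $h\in[H]$, let $\sigma_{k,h}$ be independent uniform permutations of $\mathcal Z$, and set
$$\phi_k(h,z)=\big(h,\mathrm{st}_h(\sigma_{k,h}(z))\big).$$
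The latent space is the common range of these maps. Inspecting $k$ reveals $\sigma_{k,1},\dots,\sigma_{k,H}$.

**MDP.** The actions are $[A]$. A state $(h,g)$ is *alive* if $g\ne0$, and the initial state is uniform among the alive states of step $1$. From $(h,g)$, action $a=g$ leads to a uniform alive state of step $h+1$. Every other action leads to $(h+1,0)$.

The true key $k^\star$ is uniform, and a state emits a uniform element of its preimage under $\phi_{k^\star}$. Item 2 of Theorem 4.1 is immediate.

**Oracle.** The oracle splits its input into three blocks of $N$ samples, discarding at most two samples. If $N=0$, it returns the constant $0$. Set
$$\lambda=n^3,\qquad B=\Lambda^{1/C}N^{1-1/C},\qquad\tau=256n^4B.$$
Let $c_i(x)$ be the number of occurrences of $x$ in block $i$. The oracle proceeds as follows.

1. *Cells.* Partition each layer $\{h\}\times\mathcal Z$ into cells. Cell $0$ contains the points with $c_1(x)<32\lambda$. Cell $j\ge1$ contains those with $16\lambda2^j\le c_1(x)<32\lambda2^j$.

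2. *Residuals.* For a cell with index $j$, let $U$ be the set of its points with $c_2(x)\ge2^j$, and let $t=\sqrt{\lambda/2^j}$. For $x\in U$, let $\bar y_x$ be the mean of its first $2^j$ labels in block 2, and put
$$v_x=\mathrm{clip}_{[-1,1]}\big((\bar y_x-c)/t\big).$$
Here $c\in[0,1]$ is the smallest value for which $\sum_{x\in U}v_x=0$. It exists by continuity.

3. *Baseline.* On this cell, set $R_{\rm base}(x)=\bar y_x$ if $x\in U$ and $|\bar y_x-c|>t$. Set $R_{\rm base}(x)=c$ otherwise.

4. *Admission.* Admit key $k$ if $N\ge2^n$, or if for some cell and some state $s$, the set $U_s=U\cap\phi_k^{-1}(s)$ satisfies
$$\Big(\sum_{x\in U_s}v_x\Big)^2>\tau|U_s|.\tag{C.1}$$

5. *Selection.* Let $R_k(x)$ be the mean label of the block-2 samples that have the same value of $\phi_k$ as $x$, or $0$ if there are none. Among $R_{\rm base}$ and the $R_k$ with $k$ admitted, return the predictor with least squared loss on block 3. Break ties in a fixed order.

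The output is a lookup table, or a key together with a table of $S$ numbers. Steps 1–3 do not depend on $\Phi$.

### C.2 Correctness of the Oracle

**Lemma C.1.** *For every choice of the permutations, the oracle is $(\Lambda n^{14C},C)$-efficient for $\Phi$.*

*Proof.* Fix $\epsilon,\delta,\mathcal D,f$ and $\phi=\phi_k$, and suppose there are at least $\Lambda n^{14C}/(\epsilon\delta)^C$ samples. Write $\mathrm{err}(R)=\mathbb E_{\mathcal D}(R-f\circ\phi)^2$. We show that some candidate has small error, and then analyze the selection step.

*The predictor $R_k$.* Suppose a state has mass $\rho$ and occurs $\ell$ times in block 2. Given $\ell$, its expected squared error is at most $2/(\ell+1)$, and $\mathbb E[1/(\ell+1)]\le1/(N\rho)$. So $\mathbb E[\mathrm{err}(R_k)]\le2S/N$. By Markov's inequality, $\mathrm{err}(R_k)\le6S/(N\delta)$ with probability at least $1-\delta/3$.

*The baseline.* We claim that, except with probability $\delta/3$, either $k$ is admitted or
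$$\mathrm{err}(R_{\rm base})\le O(n^{13}B/N).\tag{C.2}$$
We may assume $N<2^n$. Then $\delta\ge2^{-n}$, and each layer has at most $n$ nonempty cells. For a cell and a state $s$, let $X_s$ be the intersection of the cell with $\phi^{-1}(s)$. Consider the following events.

- (a) $N\mathcal D(x)/2-\lambda\le c_i(x)\le2N\mathcal D(x)+\lambda$ for all $x$ and $i\in\{1,2\}$.
- (b) $\sum_{x\in X_s}c_2(x)\ge N\mathcal D(X_s)/2-\lambda$ for all cells and states.
- (c) For all cells and states, $|\bar y_x-f(s)|\le t/4$ for every $x\in U_s$, and $\big|\sum_{x\in U_s}(\bar y_x-f(s))\big|\le t\sqrt{|U_s|}/4$.

Each inequality in (a) and (b) fails with probability at most $e^{-\lambda}$, by the Chernoff bound (conditioning on block 1 for (b)). Each inequality in (c) fails with probability at most $2e^{-\lambda/8}$, by Hoeffding's inequality conditional on all covariates. Since $|\mathcal X|\le e^{n^2}$, all three events hold except with probability $2^{-n}/3\le\delta/3$. Assume that they hold and that $k$ is not admitted.

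Fix a cell with index $j$ and a state $s$. Put $\gamma=|f(s)-c|$ and $Z=\sum_{x\in U_s}v_x$, so that $|Z|\le\sqrt{\tau|U_s|}$. We first show that
$$\sum_{x\in U_s}\big(R_{\rm base}(x)-f(s)\big)^2\le25t^2\tau.\tag{C.3}$$

- If $\gamma\le t/2$, then (c) gives $|\bar y_x-c|\le3t/4$ on $U_s$. There is no clipping, and $R_{\rm base}=c$ on $U_s$. By (c) again, $t|Z|\ge|U_s|\gamma-t\sqrt{|U_s|}/4$. Hence $|U_s|\gamma^2\le t^2(\sqrt\tau+1/4)^2\le2t^2\tau$.
- If $\gamma>t/2$, then the values $v_x$ on $U_s$ have a common sign and magnitude at least $1/4$. Hence $|U_s|\le16\tau$. Each point has error at most $|R_{\rm base}(x)-\bar y_x|+t/4\le5t/4$.

This proves (C.3). We now convert it into a bound under $\mathcal D$. By (a), every point of the cell has $N\mathcal D(x)\le66\lambda2^j$.

- If $j\ge1$, then (a) gives $c_2(x)\ge(c_1(x)-\lambda)/4-\lambda\ge2^j$ throughout the cell, so $X_s=U_s$. By (C.3), $X_s$ contributes $O(\lambda^2\tau/N)$ to $\mathrm{err}(R_{\rm base})$.
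- If $j=0$, then $t\ge1$, so $R_{\rm base}=c$ on the whole cell, and (C.3) reads $|U_s|\gamma^2\le25\lambda\tau$. By (a), $c_2(x)\le133\lambda$ on the cell, so (b) gives $N\mathcal D(X_s)\le266\lambda|U_s|+2\lambda$. The contribution $\mathcal D(X_s)\gamma^2$ is again $O(\lambda^2\tau/N)$.

At most $Sn=O(n^3)$ of the sets $X_s$ are nonempty. Summing their contributions proves (C.2).

*Selection.* The candidates depend only on blocks 1 and 2, and there are at most $2^n+1$ of them. For a candidate $R$, the excess loss $(R(x)-y)^2-(f(\phi(x))-y)^2$ lies in $[-1,1]$, has mean $\mathrm{err}(R)$, and has second moment at most $4\,\mathrm{err}(R)$.

By Bernstein's inequality and a union bound, with probability at least $1-\delta/3$, every candidate's empirical excess loss is within $\mathrm{err}(R)/2+O((n+\log(1/\delta))/N)$ of its mean. The output $\hat R$ then satisfies
$$\mathrm{err}(\hat R)\le3\min_R\mathrm{err}(R)+O\Big(\frac{n+\log(1/\delta)}N\Big)\le O\Big(\frac{n^{13}}\delta\Big(\frac\Lambda N\Big)^{1/C}\Big),$$
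where we used $1/N\le B/N=(\Lambda/N)^{1/C}$. The assumed sample size gives $(\Lambda/N)^{1/C}\le4\epsilon\delta/n^{14}$. So $\mathrm{err}(\hat R)\le\epsilon$ for large $n$. ∎

### C.3 Correlations in a Branching Forest

Fix a forest with at most $H$ layers, at most $r$ children per node, and an action on each edge. Give each node $\omega$ an independent uniform symbol $g_\omega\in[A]$. A node is *alive* if every edge on its path from the root carries the symbol of that edge's parent. Its *state* is $g_\omega$ if it is alive, and $0$ otherwise. This is the law of the latent states of $M$ on a forest chosen in advance.

**Lemma C.2.** *Let $U$ be a set of at most $N\le T$ nodes in layer $h$, and let $v\in[-1,1]^U$ have sum zero. Let $N_g$ be the number of nodes of $U$ in state $g$, and let $Z_g$ be the sum of $v$ over them. With probability at least $1-4Ae^{-n}$, we have $Z_g^2\le\tau N_g$ for all $g\in\{0,\dots,A\}$.*

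*Proof.* For $0\le\ell<H$, the definition of $\Lambda$ gives
$$A^{-\ell}\min(N,r^\ell)\le N^{1-1/C}\big(\min(T,r^\ell)A^{-C\ell}\big)^{1/C}\le B.\tag{C.4}$$

*A moment bound.* Fix $g\in[A]$. For $w\in\mathbb R^U$, let $Y(w)$ be the sum of $w$ over the nodes of $U$ in state $g$. Let $\mathcal F_j$ be generated by the symbols in layers $1,\dots,j$, and let $Y_j(w)=\mathbb E[Y(w)\mid\mathcal F_j]$. This is linear and nondecreasing in $w$.

The set of alive nodes in layer $j$ is $\mathcal F_{j-1}$-measurable, and $Y_j(w)$ is the sum of $\xi_\omega(w)$ over those nodes, where:

- for $j<h$, $\xi_\omega(w)$ is $A^{-(h-j)}$ times the sum of $w$ over the nodes of $U$ reached from $\omega$ through an edge with action $g_\omega$;
- for $j=h$, $\xi_\omega(w)=w_\omega\mathbf 1[g_\omega=g]$, with $w_\omega=0$ outside $U$.

Each $\xi_\omega$ depends only on $g_\omega$. By (C.4), $0\le\xi_\omega(\mathbf 1)\le B$. Also $|\xi_\omega(w)|\le\|w\|_\infty\xi_\omega(\mathbf 1)$, so $\xi_\omega(w)^2\le B\|w\|_\infty^2\xi_\omega(\mathbf 1)$. Using independence and $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
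$$\mathbb E\big[e^{Y_j(w)}\mid\mathcal F_{j-1}\big]\le\exp\Big(Y_{j-1}\big(w+B\|w\|_\infty^2\mathbf 1\big)\Big)\quad\text{whenever }B\|w\|_\infty\le1.$$

Let $b=4BH$ and $|\zeta|\le1/b$. The vectors $\zeta v+4iB\zeta^2\mathbf 1$, for $0\le i\le H$, have sup-norm at most $2|\zeta|\le1/B$. Applying the last inequality for $j=h,\dots,1$ therefore gives
$$\mathbb E\,e^{\zeta(Y(v)-\mathbb EY(v))}\le e^{b\zeta^2\bar N},\qquad\text{where }\bar N:=\mathbb EY(\mathbf 1)=A^{-h}|U|.$$
The same bound holds with $\mathbf 1$ in place of $v$.

Put $D=bn$ and $Q=\max(D,\bar N)$, and take $\zeta=\pm\sqrt{n/(bQ)}$, which has magnitude at most $1/b$. We have $\mathbb EY(v)=0$ because $v$ has sum zero. Markov's inequality and a union bound show that, with probability at least $1-4Ae^{-n}$,
$$|Z_g|\le2\sqrt{DQ}\quad\text{and}\quad|N_g-\bar N|\le2\sqrt{DQ}\qquad\text{for all }g\in[A].$$
Assume this event. Note also that $|Z_g|\le N_g$ for every $g$.

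*Alive states.* If $\bar N\le16D$, then $N_g\le24D$, so $Z_g^2\le24DN_g$. Otherwise $N_g\ge\bar N/2$, so $Z_g^2\le4D\bar N\le8DN_g$.

*The dead state.* If $h=1$, then $N_0=Z_0=0$. If $|U|\le64A^2D$, then $Z_0^2\le64A^2DN_0$. In the remaining case, $Q\le|U|$ and $A\bar N\le|U|/2$, so
$$N_0\ge|U|/2-2A\sqrt{D|U|}\ge|U|/4.$$
Since $Z_0=-\sum_{g\in[A]}Z_g$, we get $Z_0^2\le4A^2D|U|\le16A^2DN_0$.

In all cases $Z_g^2\le64A^2DN_g\le\tau N_g$, because $A,H\le n$. ∎

### C.4 Completing the Proof

*Proof of Theorem 4.1.* Items 1 and 2 were proved above. For item 3, extend the learner so that, after it stops, it runs each output policy for $\lceil2^{3n/20}\rceil$ fresh test episodes. For large $n$, the extended learner has budget at most $T'=2^{n/3}$. Its datasets still have size at most $T<2^n$. We compare its execution with an ideal experiment.

**The ideal experiment.** Draw permutations $\sigma'$ independently of $k^\star$, and use them to answer all inspections and oracle calls. Each new node in layer $h$ shows the observation $(h,z)$, with $z$ independent and uniform in $\mathcal Z$. All rewards shown are zero.

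Separately, assign latent states to the nodes as in Section C.3, and keep hidden *records* $z\mapsto z'$ for each layer $h$:

- When a node in state $g$ shows $(h,z)$, record a uniform $z'\in\mathrm{st}_h^{-1}(g)$.
- When a point $(h,z)$ with no record appears in a dataset, record a uniform $z'\in\mathcal Z$. Call this point *foreign*.

The *recorded state* of such a point is $(h,\mathrm{st}_h(z'))$. The *view* consists of $\sigma'$, the learner's coins and the displayed observations. It determines the forest, the actions and all datasets. It is independent of $k^\star$, of the nodes' symbols, and of the randomness used to draw the records.

Consider four bad events.

1. *Two records in one layer share $z$ or $z'$.* The component in $\{0,1\}^n$ of each freshly drawn $z$ or $z'$ is uniform. So this event has probability at most $(T')^22^{-n}$.

2. *The key $k^\star$ is inspected, or the oracle returns $R_{k^\star}$.* The view determines at most $T'$ such keys. So this event has probability at most $T'2^{-n}$.

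3. *No two records in one layer share $z$, and in some oracle call (C.1) holds with the recorded states in place of $\phi_k$.* Condition on a view with no shared $z$. This fixes each cell's set $U$ and vector $v$. Every point of $U$ is either the observation of a unique node or foreign.

   A foreign point in layer $h$ independently takes each alive state with probability $A^{-h}$. This is the law of the endpoint of a fresh path, so we may add one such path to the forest for each foreign point. Lemma C.2 and a union bound over calls and cells bound the probability of this event by $T\cdot Hn\cdot4Ae^{-n}$.

4. *(Only when rewards are observed.) The original learner expands an alive node in layer $H$.* Given the view, each such node is alive with probability $A^{1-H}$. So this event has probability at most $TA^{1-H}$.

The first three probabilities sum to $o(1)$.

**Coupling.** In the real experiment, take $\sigma_{k,h}=\sigma'_{k,h}$ for $k\ne k^\star$, and use the same symbols and coins. Sample each $\sigma_{k^\star,h}$ lazily, with the records as its input–output pairs. Until event 1 occurs, this is an exact lazy sampling of a uniform permutation and of the emissions.

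Until a bad event occurs, inspections and rewards agree in the two experiments. Oracle calls agree as well. Indeed, the real oracle does not admit $k^\star$, because event 3 has not occurred. Its candidates are therefore the ideal candidates with $R_{k^\star}$ removed. The ideal oracle does not select $R_{k^\star}$, because event 2 has not occurred. Both oracles thus return the same predictor.

Outside the bad events, the two experiments therefore have the same forest and the same latent states.

**Conclusion.** In the ideal experiment, given the view, the test episodes end alive independently with probability $A^{1-H}$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$, every output policy ends alive in at most an $A^{1-H}+2^{-n/20}$ fraction of its tests. By the coupling, the same holds in the real experiment, up to the probability of the bad events.

In the real experiment, given the instance and the output policies, each policy's tests are i.i.d. So with probability $1-o(1)$, each empirical fraction is within $2^{-n/20}$ of that policy's true probability of ending alive. Combining the two statements proves item 3, both with and without rewards. ∎

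## Appendix D: Supporting Technical Results

The two results below are standard. We include proofs of the forms that we use.

### D.1 Policy Search by Dynamic Programming

We use the notation $\Gamma,\beta,K_j,I_j$ from Appendix B. Given a reward $u$, an accuracy $\xi$ and a failure probability $\delta$, set $\epsilon_1=\beta\xi^2/(4H^2A)$ and $\delta_1=\delta/(HA)$.

For $j=H,\dots,1$ and each action $a$, $\mathtt{PSDP}$ collects $\lceil N^\circ/(\epsilon_1\delta_1)^C\rceil$ episodes. Each rolls in with $\Gamma$ to step $j$, plays $a$, and then follows $\hat\pi_{j+1},\dots,\hat\pi_H$. The algorithm regresses a label drawn from $\mathrm{Ber}(u_j+\dots+u_H)$ on $x_j$ to obtain $\hat Q_j(\cdot,a)$. It then sets $\hat\pi_j(x)\in\arg\max_a\hat Q_j(x,a)$. No resets are used.

**Lemma D.1.** *With probability at least $1-\delta$, every policy $\pi$ satisfies*
$$\mathrm{Val}(\hat\pi)\ge\mathbb E^\pi\Big[\sum_{j=1}^HI_ju_j\Big]-\xi.$$

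*Proof.* Let $V_j(x)\ge0$ and $Q_j(s,a)$ be the value functions of $\hat\pi$, with $V_{H+1}=0$. The action value depends on the observation only through its latent state. Each regression is therefore realizable, and all of them have error at most $\epsilon_1$ with probability at least $1-\delta$.

Let $e_j(x)=\max_a|\hat Q_j(x,a)-Q_j(\phi^\star(x),a)|$. For $s\in K_j$,
$$\mathbb E_{x\sim\mathbb O_j(\cdot\mid s)}[e_j(x)]\le\sqrt{A\epsilon_1/\beta}=\frac\xi{2H}.$$
Greedy selection gives $Q_j(\phi^\star(x),a)\le V_j(x)+2e_j(x)$ for all $x$ and $a$. Since $I_j\le I_{j-1}$ and $I_j$ depends only on $s_1,\dots,s_j$,
$$\mathbb E^\pi\big[I_j\big(u_j+V_{j+1}(x_{j+1})\big)\big]=\mathbb E^\pi[I_jQ_j(s_j,a_j)]\le\mathbb E^\pi[I_{j-1}V_j(x_j)]+\frac\xi H.$$
Sum over $j$, and use $\mathbb E[V_1(x_1)]=\mathrm{Val}(\hat\pi)$. ∎

### D.2 Sampling Without Replacement

**Lemma D.2.** *Suppose that an urn contains $M\ge33SN$ balls in at most $S$ colors. Then the color sequences of $N$ draws with and without replacement are within total variation distance $1/8$.*

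*Proof.* Let $\nu$ be the color distribution of the urn, and let $\nu_i$ be the distribution remaining after $i$ draws without replacement. The remaining balls form a uniform subset of size $M-i$. Hence $\mathbb E[\nu_i(s)]=\nu(s)$ and $\mathrm{Var}(\nu_i(s))\le\nu(s)/(M-i)$.

By the chain rule, the KL divergence of sampling without replacement from sampling with replacement is
$$\sum_{i=0}^{N-1}\mathbb E\,\mathrm{KL}(\nu_i\,\|\,\nu)\le\sum_{i=0}^{N-1}\mathbb E\,\chi^2(\nu_i\,\|\,\nu)\le\frac{SN}{M-N}\le\frac1{32}.$$
Pinsker's inequality completes the proof. ∎
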